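# Rank order determines the energies of biophysical models

Claude

*Autonomous unpublished manuscript*

## Abstract

Massively parallel assays are used to infer free energies from a single noisy readout of unknown calibration. We ask when this is possible, for models in which activity is a Boltzmann-weighted average over states. This class includes nonequilibrium steady states. We show that if activity depends on at least two energies, then the rank order of activities determines these energies in units of $k_BT$, up to additive constants and a discrete change of basis. Standard thermodynamic models, however many proteins they involve, have at most three diffeomorphic modes, which we give explicitly. Our main theorem applies to finite sequence libraries. When three segments of the sequence are varied independently, the error in the energies is bounded by the square root of the information lost, plus the resolution of the library. Two segments suffice if and only if the model avoids one explicit differential identity. The standard model of protein folding and binding satisfies this identity, and cannot be identified from single and double mutants even with noiseless data.

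## 1 Introduction

Many measurements of sequence-function relationships have the form

$$\underset{\text{sequence}}{S}\ \longrightarrow\ \underset{\text{energies}}{E\in\mathbb R^k}\ \xrightarrow{\ f\ }\ \underset{\text{activity}}{R}\ \xrightarrow{\ \pi(M|R)\ }\ \underset{\text{measurement}}{M}.\tag{1}$$

A sequence determines a few free energies, and a mechanism $f$ converts these into an activity. The two maps together form the filter $\theta$. In studies of transcription, $E$ lists the binding energies of regulatory proteins and $R$ is a transcription rate. In deep mutational scanning, $E$ may consist of a folding energy and a binding energy, with $R$ the fraction of protein bound. The noise function $\pi$ is rarely known, so at best the data reveal how sequences are ranked.

Kinney and Atwal (2014) named the parameter directions that are lost along with $\pi$ "diffeomorphic modes." A single linear energy has two, its offset and its scale. For a two-protein model of the *lac* promoter, they showed that only one of the four expected modes survives. This explained how Kinney et al. (2010) had obtained energies in physical units. Atwal and Kinney (2016) developed the idea further. Related fits have since been used to separate folding from binding energies (Otwinowski, 2018; Tareen et al., 2022).

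This theory has two gaps. First, the *lac* calculation concerns one mechanism and infinitesimal changes in its parameters. Second, it treats energies as continuous variables. On a finite library almost every filter is injective, so almost every filter maximizes the mutual information $I[R;M]$.

For one energy there are classical results: identification up to scale and offset follows from conjoint measurement (Luce and Tukey, 1964) and rank regression (Han, 1987). For several energies, Li and Lehner (2020) have stressed that the phenotypes of single mutants are ambiguous. Von Kügelgen et al. (2025) identify additive latent shifts, but from multivariate observations. We know of no general result for several energies observed through one uncalibrated number.

Here we close both gaps. We begin by showing that the energies of a mechanism are rigid, using the functional transcendence theorem of Ax (1971). We then prove our main result, a global error bound for finite libraries, and determine exactly when two varied segments are enough. Finally we obtain a convergence rate for finite data.

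Throughout, stars mark true quantities and $\partial_u=u\cdot\nabla$. The notation $o_p(\delta_n)$ means that the ratio to $\delta_n$ tends to zero in probability. Convergence "in measure" refers to Lebesgue measure on compact subsets of the domain.

## 2 Diffeomorphic modes of biophysical filters

### 2.1 Mechanisms

Fix a finite set of states $\Sigma\subset\mathbb Z^k$. A *mechanism* is a function

$$f(x)=\frac{W(x)}{Z(x)}=\frac{\sum_{\sigma\in\Sigma} r_\sigma w_\sigma e^{-\sigma\cdot x}}{\sum_{\sigma\in\Sigma} w_\sigma e^{-\sigma\cdot x}},\tag{2}$$

with rates $0\le r_\sigma\le1$ and weights $w_\sigma\ge0$ that sum to one. The weights encode concentrations and interaction energies. Let $\mathcal F$ be the set of these functions. It is compact, it is closed under translation of $x$, and the derivatives of each order of its members are uniformly bounded.

Equilibrium models have this form (Bintu et al., 2005). By the matrix-tree theorem, so does the steady-state output of an irreducible Markov network whose rates are monomials in the $e^{-x_j}$ (Gunawardena, 2012).

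We call $f$ *binary* if $\Sigma=\{0,1\}^k$. This covers $k$ binding sites with arbitrary interactions and exclusions, as well as networks in which each energy controls a single rate.

We call $f$ *nondegenerate* if $\partial_uf\not\equiv0$ for every $u\neq0$. This says only that all $k$ energies matter. **From here on, $k\ge2$ and $f^*$ is nondegenerate.** The restriction on $k$ is needed, since rescaling a single energy with a monotone response preserves all ranks.

### 2.2 Classification

**Theorem 1.** *Let $f$ be a mechanism and $A$ a real $k\times k$ matrix. Suppose that $F(x)=f(Ax)$ is nonconstant and is a function of $f^*(x)$ on some open set.*

*(a) $F$ and $f^*$ satisfy a nontrivial polynomial relation, and $A$ is invertible with rational entries.*

*(b) Suppose that both mechanisms are binary. Then for some $\sigma_0$, the map $\sigma\mapsto\sigma^*=A^{\mathsf T}\sigma+\sigma_0$ is a bijection between their states of positive weight. Moreover, there are real $a,b,c,d$ with $ad\ne bc$ such that, on these states,*

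$$r_\sigma=\frac{a\,r^*_{\sigma^*}+b}{c\,r^*_{\sigma^*}+d},\qquad w_\sigma=(c\,r^*_{\sigma^*}+d)\,w^*_{\sigma^*}.\tag{3}$$

The proof is in Appendix A. Rational matrices cannot vary continuously, so no diffeomorphic mode rescales or mixes the energies. For binary mechanisms, $A$ merely relabels states, and Eq. 3 leaves at most three modes.

If the rates are known to be 0 or 1, the only mode multiplies the weights of all active states by a common factor. The single mode found for the *lac* promoter is therefore the only one for every such architecture.

With unknown graded rates, more is lost. Eq. 3 multiplies the cooperativity $w_{00}w_{11}/w_{10}w_{01}$ of two sites by

$$\frac{(cr^*_{00}+d)(cr^*_{11}+d)}{(cr^*_{10}+d)(cr^*_{01}+d)}.$$

The interaction energy is then undetermined unless $\{r^*_{00},r^*_{11}\}=\{r^*_{10},r^*_{01}\}$.

## 3 Finite sequence libraries

### 3.1 Libraries

A library is a random sequence $S=(S_1,\dots,S_J)$ made of $J$ independent segments, each with finitely many variants. Segments need not be contiguous. The true energies are additive across segments: $E^*(S)=\sum_iE^*_i(S_i)$.

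The variants must have sufficiently diverse effects. Fix probability densities $\mu_i$, each positive almost everywhere on a convex open set $U_i\subseteq\mathbb R^k$ and zero elsewhere. For $\Delta>0$, we say the library has *resolution* $(\Delta,\eta)$ if each $S_i$ can be coupled to some $X_i\sim\mu_i$ so that

$$\Pr\big(|E_i^*(S_i)-X_i|>\Delta\big)\le\eta.\tag{4}$$

Typical energy matrices satisfy this condition. Suppose a segment has $m$ independent slots. Slot $l$ carries variant $a$ with probability $\nu_a$, and then contributes $m^{-1/2}\theta_{la}$ to the energy. Let the $\theta_{la}$ be drawn independently from a bounded density of finite variance that is positive exactly on a convex open set. Put $\varkappa=\sum_a\nu_a^2<1$.

**Proposition.** *Suppose either that (i) $m$ is fixed and $\nu$ is uniform on $b\to\infty$ variants, or that (ii) $\nu$ is fixed, $m\to\infty$, and energies are measured from their library mean. Then there is a density $\mu$ of the kind above with the following property. If $\Delta/\varkappa^{m/k}\to\infty$, then for each $\eta>0$ the segment satisfies Eq. 4 with probability tending to one.*

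The proof is in Appendix D. Case (i) with $m=1$ describes libraries of double mutants ($J=2$) or triple mutants ($J=3$). Case (ii) describes random mutagenesis, and gives a resolution that is exponentially small in sequence length. If the energies belong to separate binding sites, each segment should include positions from every site. The proposition then applies site by site.

### 3.2 Filters and noise functions

The search space $\Theta$ consists of all filters $R=f(E(S))$ with $f\in\mathcal F$ and $E(S)=\sum_iE_i(S_i)$, subject to

$$\mathbb E|E_i(S_i)|^2\le K,\qquad \operatorname{Var}R\ge1/K.\tag{5}$$

The functions $E_i$ are otherwise arbitrary, so any epistasis within a segment is allowed. We assume $\theta^*\in\Theta$.

Let $M$ take finitely many values in $[0,1]$. Our one assumption on the true noise function is that its mean $G(r)=\mathbb E[M|R^*=r]$ increases: for some $\kappa>0$,

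$$G(r')-G(r)\ge\kappa\,(r'-r)\qquad(0\le r\le r'\le1).$$

Kinney and Atwal (2014) observed that mutual information equals $H[M]+\sup_\pi L(\theta,\pi)$, where $L$ is the per-datum log likelihood in the large data limit. We restrict this supremum to the class $\Pi$ of noise functions with nondecreasing mean:

$$I^{\uparrow}(\theta)=H[M]+\sup_{\pi\in\Pi}L(\theta,\pi).$$

This quantity depends only on how $\theta$ ranks the library. Unlike mutual information, it does not reward a filter merely for being injective. By Pinsker's inequality,

$$I^\uparrow(\theta^*)-I^\uparrow(\theta)\ \ge\ 2\varepsilon(\theta)^2,\qquad \varepsilon(\theta)^2=\inf_{g\text{ nondecreasing}}\mathbb E\,[G(R^*)-g(R)]^2.\tag{6}$$

### 3.3 The main theorem

Call $f^*$ *exceptional* if there are nonzero $a,b,\lambda\in\mathbb R^k$ such that

$$\partial_bf^*=e^{\lambda\cdot x}\,\partial_af^*.\tag{7}$$

**Theorem 2.** *Suppose that $J=3$, or that $J=2$ and $f^*$ is not exceptional. Fix $\alpha\in(0,1)$. There are constants $C,\eta>0$ and a finite set $\mathcal A$ of matrices of the kind described in Theorem 1, depending only on $f^*,\Sigma,\mu_i,K,\kappa,\alpha$, with the following property. For every library of resolution $(\Delta,\eta)$ and every $\theta\in\Theta$, there are $A\in\mathcal A$ and $c\in\mathbb R^k$ such that*

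$$\Pr\Big(\,|E(S)-AE^*(S)-c|\le C\,[\varepsilon(\theta)+\Delta]\,\Big)\ge1-\alpha.\tag{8}$$

*For binary mechanisms, the coefficient vectors $(r_\sigma w_\sigma)$ and $(w_\sigma)$ of $f(\cdot+c)$ also lie within $C[\varepsilon(\theta)+\Delta]$ of the plane spanned by the two true coefficient vectors, with states relabeled as in Theorem 1.*

The proof is in Appendices B and C. Libraries with more than three segments are covered by merging segments.

The bound is global, as $\theta$ need not be near $\theta^*$. Its constant does not depend on the number of sequences or of energy parameters. By independence, the bound also holds for each $E_i$ separately, with its own offset. In a triple-mutant library it therefore controls the energies of individual mutations.

Filters with fewer than $k$ energies can be placed in $\Theta$ by setting the unused energies to zero. Since $A$ is invertible, Eq. 8 forces such filters to lose a fixed amount of information when $\Delta$ and $\eta$ are small. Thus $k$ is identified as the least number of energies that fit.

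Some resolution term is unavoidable. If the true activities are distinct, all filters close enough to $\theta^*$ rank the library identically.

## 4 Double mutants

The condition imposed for $J=2$ is necessary. Suppose Eq. 7 holds, and move the energies $x,x'$ of the two segments along the flows

$$\dot x=a\,e^{\lambda\cdot x},\qquad \dot x'=-b\,e^{-\lambda\cdot x'}.$$

Writing $z=x+x'$, we find

$$\frac{d}{dt}f^*(z)=e^{-\lambda\cdot x'}\big[e^{\lambda\cdot z}\partial_af^*(z)-\partial_bf^*(z)\big]=0.$$

Every activity is exactly preserved, so $\varepsilon=0$. On a bounded set of energies the flows exist for a fixed positive time, and for small times they are analytic but not affine. For $K$ large enough, Eq. 8 therefore fails as $\Delta,\eta\to0$.

### 4.1 The *lac* promoter

Here activity is an increasing function of $e^{-P}(1+\omega e^{-Q})/(1+e^{-Q})$, where $\omega>0$ and $\omega\neq1$. Hence

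$$\frac{\partial_Qf^*}{\partial_Pf^*}=\frac{(\omega-1)e^{-Q}}{(1+e^{-Q})(1+\omega e^{-Q})}.$$

Every ratio $\partial_bf^*/\partial_af^*$ is a function of this expression. The expression depends only on $Q$ and is not injective, so no such ratio is a nonconstant exponential. Two segments suffice.

### 4.2 Folding and binding

In the three-state model with folding energy $F$ and binding energy $B$,

$$R=\frac1{1+e^{B}+e^{B+F}}.$$

In the coordinates $u=B$ and $v=B+F$ we have $\partial_vR=e^{v-u}\partial_uR$. This model is therefore exceptional. So is simple repression, which has the same form after a change of coordinates.

The ambiguity persists when the wild type and *all* single and double mutants are measured. Let $(B_0,F_0)$ be the wild-type energies, and let $(B_a,F_a)$ be the effects of mutation $a$. Include the null mutation, whose effects are zero. Set

$$v_a=\big(e^{B_0/2+B_a},\ e^{(B_0+F_0)/2+B_a+F_a}\big).$$

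The sequence carrying mutations $a$ and $b$ then has

$$R_{ab}^{-1}-1=v_a\cdot v_b.$$

Rotating every $v_a$ through the same small angle gives new energies and identical activities.

This is the model that Otwinowski (2018) and Tareen et al. (2022) fit to the double-mutant data of Olson et al. (2014). The rotation must keep every $v_a$ in the positive quadrant, so mutations with extreme effects can make its range narrow. The good agreement of those fits with independent measurements is therefore no contradiction. The likelihood is nevertheless exactly flat along this curve. Theorem 2 shows that triple mutants remove the ambiguity, to within the resolution of the library.

## 5 Finite data

Now let $E$ be given by energy matrices with $p$ entries in all, and observe $N\ge p$ independent pairs $(S_n,M_n)$. Assume that the true entries are at most $N$ in magnitude, and that $\theta^*$ satisfies Eq. 5 with $K/2$ in place of $K$. Assume also that $\pi^*(M|r)$ is positive and continuously differentiable for $r\in[0,1]$. Let $\beta_p$ be its $C^1$ distance from the polynomials of degree at most $p$.

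Let $\hat\theta$ maximize the sample likelihood jointly over two sets: the energy-matrix filters in $\Theta$ with entries at most $N$ in magnitude, and the polynomials of degree at most $p$ in $\Pi$. Matrix entries, rates, weights and the Chebyshev coefficients of $\pi$ are restricted to multiples of $N^{-4}$.

**Theorem 3.** *Under the hypotheses of Theorem 2, for large $p$ and with probability at least $1-2/N$, the filter $\hat\theta$ satisfies the conclusions of that theorem with error at most*

$$C'\left(\sqrt{\frac{p\log N}{N}}+\beta_p+\Delta\right),$$

*where $C'$ does not depend on $p$ or $N$.*

The proof is in Appendix E. If $\pi^*$ is analytic on $[0,1]$ and the library is randomly mutagenized, the last two terms are exponentially small in sequence length. The first is, up to the logarithm, the usual rate for $p$ parameters with a known noise function.

## 6 Discussion

The ability to measure energies in physical units with an uncalibrated assay is a general property of mechanisms that depend on two or more energies. For binary mechanisms, the whole cost of an unknown noise function is the three-parameter family in Eq. 3.

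A second kind of ambiguity comes from the library. It is absent from the theory of diffeomorphic modes, and calibration cannot remove it. Eq. 7 lets one test for it before doing an experiment, and varying a third segment always removes it.

These results have limits. The constants in Theorem 2 come from compactness and are not explicit. We do not claim that the resolution term is optimal or that $\hat\theta$ can be computed efficiently. We have also assumed an increasing mean readout, and a fitted model with no more than $k$ energies.

## 7 Appendix A: rigidity of mechanisms

We use the following case of Theorem 3 of Ax (1971).

**Ax's theorem.** *Let $u_1,\dots,u_m$ be real-analytic functions on a connected analytic manifold, linearly independent over $\mathbb Q$ modulo constants. Then*

$$\operatorname{trdeg}_{\mathbb R}\mathbb R(u_1,\dots,u_m,e^{u_1},\dots,e^{u_m})\ge m+\operatorname{rank}(du_1,\dots,du_m).$$

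Near a point where $\nabla f^*\ne0$, choose an analytic coordinate box whose first coordinate is $t=f^*$. Its slices $V_t$ are connected and have dimension $k-1$. We call them leaves.

Given countably many nonzero vectors, almost every leaf lies in no hyperplane normal to any of them. Otherwise $\nabla f^*$ would be parallel to one vector on a set of positive measure, and hence everywhere. This contradicts nondegeneracy.

**Proof of Theorem 1(a).** By analyticity, $dF\wedge df^*\equiv0$. Thus $F$ is constant on leaves and is itself nondegenerate. It follows that $A$ is invertible and $f$ is nondegenerate.

Let $\lambda_1,\dots,\lambda_m$ be a basis of the group generated by $\mathbb Z^k$ and the rows $a_j$ of $A$. The functions $z_j=e^{\lambda_j\cdot x}$ are algebraically independent, and $F,f^*$ are rational functions of $z$.

Suppose $F$ and $f^*$ are algebraically independent. Then their Jacobian with respect to $z$ has rank two throughout some box. Both are constant on each leaf, so the $z_j$ restricted to a leaf have transcendence degree at most $m-2$. Adjoining the $\lambda_j\cdot x$ adds at most $k$. But on almost every leaf, Ax's theorem gives a total of at least $m+k-1$. This contradiction proves the polynomial relation.

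Now let $\tau:\mathbb R^k\to\mathbb R$ be $\mathbb Q$-linear and zero on $\mathbb Q^k$. The rule $e^{\lambda\cdot x}\mapsto\tau(\lambda)e^{\lambda\cdot x}$ defines a derivation of $\mathbb R(z)$. It annihilates $f^*$, and therefore also $F$, which is algebraic over $\mathbb R(f^*)$. Hence

$$\sum_j\tau(a_j)\,(\partial_jf)(Ax)\equiv0.$$

Nondegeneracy gives $\tau(a_j)=0$. Since $\tau$ was arbitrary, $a_j\in\mathbb Q^k$.

**Proof of Theorem 1(b).** Put $y_j=e^{-x_j}$. The polynomials $W^*,Z^*$ have degree at most one in each $y_j$. They are coprime, since a common factor involving $y_j$ would make $f^*$ independent of $y_j$. Also $\mathbb C(y)=\mathbb C(f^*,y_2,\dots,y_k)$, so $\mathbb C(f^*)$ is algebraically closed in $\mathbb C(y)$.

We claim that it remains algebraically closed in $\mathbb C(y^{1/m})$ for every $m$. Its relative algebraic closure is preserved when the $y_j^{1/m}$ are multiplied by $m$th roots of unity. That closure is therefore spanned by elements $h=y^{\nu}\rho(y)$ with $\nu\in m^{-1}\mathbb Z^k$ and $\rho\in\mathbb C(y)$. For such an element $h^m\in\mathbb C(f^*)$, so

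$$y^{m\nu}\rho^m=\text{const}\cdot\prod_iP_i^{n_i},\qquad\sum_in_i=0,$$

where the $P_i$ are pairwise nonproportional linear combinations of $W^*$ and $Z^*$.

The $P_i$ are squarefree and pairwise coprime. Thus $m$ divides $n_i$ unless $P_i$ is a monomial. At most one $P_i$ is a monomial, since otherwise $f^*$ would depend on a single linear form. As the $n_i$ sum to zero, $m$ divides all of them, and $h\in\mathbb C(f^*)$. This proves the claim.

Part (a) now gives $F\in\mathbb C(f^*)$, and by symmetry $f^*\in\mathbb C(F)$. Hence

$$\frac{W(Ax)}{Z(Ax)}=\frac{aW^*+bZ^*}{cW^*+dZ^*},$$

with coefficients that can be taken real. Both fractions are reduced as ratios of Laurent polynomials in $y^{1/m}$, for a suitable $m$, because finite covers of tori preserve the codimension of common zero sets. Their numerators and denominators therefore agree up to one monomial factor. Comparing coefficients gives Eq. 3. ∎

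## 8 Appendix B: three stability lemmas

To prove a convergence statement below, we show that every subsequence has a further subsequence along which it holds. We may therefore replace convergence in measure by convergence almost everywhere.

**Lemma 1.** *Let $f_n\to f$ in $\mathcal F$ (coefficientwise), $A_n\to A$ and $\delta_n\to0$. Suppose that $F=f(A\,\cdot)$ is nonconstant and that, for some measurable $q_n$,*

$$f_n(A_nx)=q_n(f^*(x))+o(\delta_n)$$

*in measure on an open set. Then Theorem 1 applies to $f$ and $A$, and $A_n=A+o(\delta_n)$. In the binary case, the coefficient vectors of $W_n$ and $Z_n$ are within $o(\delta_n)$ of the plane spanned by those of $W$ and $Z$.*

*Proof.* Work in a box on which $\nabla F\neq0$. By Fubini's theorem, for almost every $t$ the hypothesis holds almost everywhere on $V_t$. Thus $s_n=q_n(t)$ converges to a number $s(t)$, and $F=s(t)$ on $V_t$. By continuity, $F$ is a strictly monotone function of $f^*$ in the box, so Theorem 1 applies.

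Put $P_n=W_n-s_nZ_n$ and $P=W-sZ$. Then $P_n(A_nx)=o(\delta_n)$ almost everywhere on $V_t$.

Suppose that along a subsequence $\rho_n=\|A_n-A\|$ is at least a fixed positive multiple of $\delta_n$. We may assume $(A_n-A)/\rho_n\to B\ne0$. Taylor expansion gives

$$-P_n(Ax)/\rho_n\ \longrightarrow\ x\cdot B^{\mathsf T}\nabla P(Ax)\quad\text{a.e. on }V_t.$$

The left side lies in the finite-dimensional span of the functions $e^{-\sigma\cdot Ax}$ on $V_t$. Hence so does the right side.

Let $m$ be a common denominator for $A$. On almost every leaf, Ax's theorem shows that the $x_j$ and $e^{x_j/m}$ together have transcendence degree at least $2k-1$. The exponentials alone have transcendence degree at most $k-1$, because $W^*=tZ^*$. So the $x_j$ are algebraically independent over the exponentials.

This forces $B^{\mathsf T}\nabla P(Ax)=0$ on $V_t$. At these points $\nabla P=Z\nabla f$. Thus $B^{\mathsf T}\nabla f$ vanishes on an open set, contradicting the nondegeneracy of $f$. Hence $A_n=A+o(\delta_n)$.

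In the binary case, regard $W,Z$ as coprime polynomials in $y_j=e^{-(Ax)_j}$, and write $W=W_0+y_1W_1$ and $Z=Z_0+y_1Z_1$. If $P$ is reducible, it has an irreducible factor free of $y_1$. That factor divides the nonzero polynomial $W_1Z_0-W_0Z_1$. By coprimality, each such factor divides $W-sZ$ for at most one $s$.

So for all but finitely many $s$, the polynomial $P$ is irreducible and has degree one in every variable. Its scalar multiples are then the only polynomials of degree at most one in each variable that vanish on $V_t$. Since $P_n(Ax)=o(\delta_n)$ almost everywhere on $V_t$, the polynomial $P_n$ is within $o(\delta_n)$ of a multiple of $P$. Applying this to two leaves finishes the proof. ∎

In the next two lemmas, $B_1$ and $B_2$ are compact convex sets with nonempty interior.

**Lemma 2.** *Suppose $f^*$ is not exceptional. All maps below are measurable and take values in $\mathbb R^k$.*

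*(a) If $[\xi(x)-\zeta(x')]\cdot\nabla f^*(x+x')=0$ a.e. on $B_1\times B_2$, then $\xi$ and $\zeta$ equal the same constant a.e.*

*(b) If $v_n(x,x')\to\nabla f^*(x+x')$ and $[\xi_n(x)-\zeta_n(x')]\cdot v_n(x,x')\to0$ in measure, then $\xi_n(x)-\zeta_n(x')\to0$ in measure.*

*Proof.* (a) For any $x_0$, the vectors $\nabla f^*(x_0+x')$ span $\mathbb R^k$ as $x'$ ranges over any set of positive measure. Solving the equations at $k$ suitable points $x'$ shows that $\xi$ agrees a.e. near $x_0$ with an analytic function. The same holds for $\zeta$. It also shows that a solution is determined by $k$ values of $\zeta$. So the complex-valued analytic solutions $(\xi,\zeta)$ on the interiors form a finite-dimensional space.

The commuting operators $(\xi,\zeta)\mapsto(\partial_j\xi,-\partial_j\zeta)$ act on this space. A joint eigenvector with eigenvalue $\lambda\ne0$ has the form $(ae^{\lambda\cdot x},be^{-\lambda\cdot x'})$, and so satisfies Eq. 7. Nondegeneracy makes both $a$ and $b$ nonzero. Linear independence of exponentials forces $\lambda$ to be real. Taking real or imaginary parts then shows that $f^*$ is exceptional.

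The operators are therefore nilpotent, and all solutions are polynomials. Constant solutions have $\xi=\zeta$. If a nonconstant solution existed, differentiating would give one of degree one. Its derivatives are constant solutions, so it has the form $(Dx+c,-Dx'+c')$ with $D\neq0$. Then

$$(Dz+c-c')\cdot\nabla f^*(z)\equiv0.$$

The coordinates are algebraically independent over the exponentials, so $D^{\mathsf T}\nabla f^*\equiv0$. This contradicts nondegeneracy.

(b) Choose $x'_1,\dots,x'_k$ so that, for almost every $x$, both convergences hold at each $(x,x'_j)$ and the vectors $\nabla f^*(x+x'_j)$ are independent. Subtract $\zeta_n(x'_1)$ from both maps, and put $\rho_n=1+\max_j|\zeta_n(x'_j)|$. We may assume $\zeta_n(x'_j)/\rho_n\to b_j$, where $b_1=0$.

Solving $k$ linear equations shows that $\xi_n/\rho_n$ converges a.e. Exchanging roles, so does $\zeta_n/\rho_n$. By (a), both limits equal one constant $c$. Thus $(c-b_j)\cdot\nabla f^*(x+x'_j)=0$ for almost every $x$, and so $b_j=c$ for all $j$. Hence $c=0$ and $\rho_n\to1$, which proves the claim. ∎

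The last lemma is a local stability result for the Cauchy equation. Its proof combines the self-correction argument of Blum, Luby and Rubinfeld (1993) with a Hyers (1941) type estimate. Write $D_h\varphi(x)=\varphi(x+h)-\varphi(x)$.

**Lemma 3.** *Let $\varphi_n:U_1\to\mathbb R^k$ and $\chi_n:U_2\to\mathbb R^k$ be measurable. Suppose that for all $B_i\subset U_i$ there is $r>0$ such that $D_h\varphi_n(x)-D_h\chi_n(x')\to0$ in measure on $B_1\times B_2$, uniformly for $h\in[-r,r]^k$. Then $\varphi_n$ and $\chi_n$ differ by $o(1)$ in measure from affine maps with a common linear part $A_n$.*

*Proof.* Fix $B_1,B_2$, and shrink $r$ so that $B_1$ contains a cube of side $4r$. By Fubini's theorem there are numbers $\epsilon_n\to0$ and vectors $a_n(h)$ with the following property. For each $h\in[-r,r]^k$, both $D_h\varphi_n$ and $D_h\chi_n$ are within $\epsilon_n$ of $a_n(h)$, outside subsets of $B_1,B_2$ of measure $\epsilon_n$.

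Since $D_{h+h'}\varphi(x)=D_h\varphi(x+h')+D_{h'}\varphi(x)$, for large $n$ we have

$$|a_n(h+h')-a_n(h)-a_n(h')|\le3\epsilon_n$$

whenever all three arguments lie in $[-r,r]^k$. Each $a_n$ is bounded, because $\varphi_n$ is bounded outside a set of small measure.

Let $A_n$ agree with $a_n$ at the points $re_j$, and put $\bar a=a_n-A_n$. Let $b=\sup_{0\le s\le r}|\bar a(se_j)|$. For $s\le r/2$, doubling gives $|\bar a(se_j)|\le(b+3\epsilon_n)/2$. For $s>r/2$, we have $|\bar a(se_j)|\le|\bar a((r-s)e_j)|+3\epsilon_n$. Hence $b\le9\epsilon_n$. Approximate additivity then gives $\bar a=O(\epsilon_n)$ on the whole cube.

Any two points of $B_1$ are joined by a bounded number of equal steps from the cube. So for every $h$, the increment of $\varphi_n-A_n$ is $O(\epsilon_n)$ on $B_1\cap(B_1-h)$, outside a set of measure $O(\epsilon_n)$. Integrating over $h$ shows that $\varphi_n-A_n$ is within $o(1)$ of a constant in measure. The same argument applies to $\chi_n$.

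Enlarging $B_1$ and $B_2$ changes the resulting affine maps by $o(1)$, so one choice works on all compact sets. ∎

## 9 Appendix C: proof of the main theorem

Let $X_i\sim\mu_i$ be independent. Put $X=\sum_iX_i$, $U=\sum_iU_i$ and $T=f^*(X)$. The law of $T$ is absolutely continuous, since $f^*$ is analytic and nonconstant.

**The set $\mathcal A$.** Let $X_1'$ be an independent copy of $X_1$. Let $\mathcal A$ consist of the identity and all matrices $A$ such that:

- $\mathbb E|A(X_1-X_1')|^2\le2K$;
- for some $f\in\mathcal F$, the variable $f(AX)$ is a.s. a nondecreasing function of $T$, with variance at least $1/K$.

This set is bounded. If it were infinite, we could choose members $A_n\to A$ with $A_n\ne A$ and with convergent mechanisms. The variance bound makes the limit $f(A\,\cdot)$ nonconstant. Lemma 1 with $\delta_n=\|A_n-A\|$ then gives a contradiction. So $\mathcal A$ is finite.

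Suppose now that the theorem fails for $C=n$ and $\eta=1/n$, for every $n$. Index the counterexamples by $n$. By Chebyshev's inequality, the conclusions hold with the identity matrix and $c=0$ once $n(\varepsilon_n+\Delta_n)$ exceeds a fixed constant. Therefore

$$\delta_n=\sqrt n\,(\varepsilon_n+\Delta_n)\to0.$$

We will show that along a subsequence all errors in the theorem are $o_p(\delta_n)$, which is a contradiction.

In Eq. 4 we may take $S_i$ to be a function of $X_i$. To do so, partition $\mathbb R^k$ using the finitely many balls of radius $\Delta_n$ about the true segment energies, and subdivide each cell according to the coupling probabilities. The fitted segment energies then have the form $Y_{n,i}=\varphi_{n,i}(X_i)$. Put $Y_n=\sum_iY_{n,i}$ and $R_n=f_n(Y_n)$.

**Step 1: inverting the readout.** The function $G$ has a nondecreasing, $1/\kappa$-Lipschitz left inverse on $\mathbb R$. By Eqs. 4 and 6, there are nondecreasing functions $\gamma_n$ such that

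$$|T-\gamma_n(R_n)|<a_n=n^{1/4}(\varepsilon_n+\Delta_n)$$

with probability tending to one. Set $q_n(t)=\sup\{r\in[0,1]:\gamma_n(r)\le t\}$, with $\sup\emptyset=0$. On the event above,

$$q_n(T-a_n)\le R_n\le q_n(T+a_n).$$

Monotonicity gives $\int[q_n(t+a_n)-q_n(t-a_n)]\,dt\le2a_n=o(\delta_n)$. Since $T$ has a fixed density,

$$f_n(Y_n)=q_n(f^*(X))+o_p(\delta_n).\tag{9}$$

Pass to a subsequence along which $f_n\to f$, $q_n\to q$ at continuity points, and $(X_i,Y_{n,i})\to(X_i,Y_i)$ in law. This is possible by compactness, Helly's theorem and Eq. 5. The limiting pairs are independent, and

$$f\Big(\sum_iY_i\Big)=\Phi(X)\quad\text{a.s.},\qquad\Phi=q\circ f^*.\tag{10}$$

The variance bound shows that $\Phi(X)$ is not a.s. constant.

**Step 2: regularity of the limit.** We write this step for two pairs. For $J=3$ it applies after adding any two of the pairs together. We prove that $f$ is nondegenerate, and that $Y_1$ and $Y_2$ are absolutely continuous. We also find countably many local diffeomorphisms $\psi_j$ such that a.s. $Y_1=\psi_j(X_1)$ for some $j$, and likewise for $Y_2$.

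First, $q$ has no jump at an interior point $t_0$ of $f^*(U)$. Suppose it has one, and let $H=\mathbf 1\{f^*>t_0\}$. Let $C_0$ be the Lipschitz constant of $f$. For any two values $(x,y)$ and $(\tilde x,\tilde y)$ of the first pair outside a null set, Eq. 10 gives

$$|\Phi(x+\cdot)-\Phi(\tilde x+\cdot)|\le C_0|y-\tilde y|\quad\text{a.e. on }U_2.$$

If the right side is smaller than the jump, then $H(x+\cdot)=H(\tilde x+\cdot)$ a.e. on $U_2$. So outside a null set of $x$, there are only countably many functions $H(x+\cdot)$.

For each test function $\omega$ on $U_2$, the smooth function $\int H(x+x')\omega(x')\,dx'$ thus takes countably many values outside a null set. Its gradient vanishes a.e., and hence everywhere on $U_1$. It follows that $H$ is a.e. constant on $U$, a contradiction. After adjusting $q$ at the endpoints of $f^*(U)$, we may therefore take $\Phi$ to be continuous on $U$.

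Let $O$ be the nonempty open set of $x\in U_1$ for which $\Phi$ is nonconstant on $x+U_2$. For $x_0\in O$, the distributions $\partial_1\Phi,\dots,\partial_k\Phi$ are linearly independent on $x_0+U_2$. Indeed, suppose $\partial_u\Phi=0$ there, with $u\neq0$. Then $q$ is constant near $f^*(z)$ whenever $\partial_uf^*(z)\ne0$. So $\Phi$ is locally constant off a proper analytic set. A line segment starting off that set meets it finitely often, and continuity makes $\Phi$ constant on $x_0+U_2$.

We can therefore choose an $\mathbb R^k$-valued test function $\omega$ on $U_2$ such that

$$a(x)=\int\Phi(x+x')\,\omega(x')\,dx'$$

is a diffeomorphism near $x_0$. The map

$$b(y)=\mathbb E\big[f(y+Y_2)\,\omega(X_2)/\mu_2(X_2)\big]$$

is smooth, and $a(X_1)=b(Y_1)$ a.s.

On the event that $X_1$ is near $x_0$, the variable $a(X_1)$ is absolutely continuous. So is $Y_1$, because $b$ maps null sets to null sets. By Sard's theorem, $Db(Y_1)$ is a.s. invertible on this event. Hence $f$ is nondegenerate, and the local branches of $b^{-1}\circ a$ provide the $\psi_j$.

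Countably many such neighborhoods cover $O$, and the same reasoning applies to the second pair. If $X_1\notin O$ with positive probability, then $f(y+Y_2)$ is a.s. constant for some $y$. This is impossible, since $Y_2$ has an absolutely continuous part and $f$ is analytic and nonconstant. The claims of this step follow.

Note also that $f$ has no nonzero period. A nontrivial real exponential sum in one variable has finitely many zeros, so a period $u$ would force $\partial_uf\equiv0$.

**Step 3: transferring energy between segments.** Fix $B_i\subset U_i$, and choose $r$ so that $B_i+[-r,r]^k\subset U_i$ for $i=1,2$. Let $h_n\to h$ in this cube. For $(x,x')\in B_1\times B_2$, put

$$y_n=\varphi_{n,1}(x+h_n)+\varphi_{n,2}(x'),\qquad y_n'=\varphi_{n,1}(x)+\varphi_{n,2}(x'+h_n).$$

We claim that

$$y_n-y_n'=o(\delta_n)\quad\text{in measure}.\tag{11}$$

The two configurations have the same total $x+x'+h_n$, so the unknown $q_n$ cancels when Eq. 9 is applied to both.

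*Three segments.* Eq. 9 gives

$$f_n(y_n+Y_{n,3})-f_n(y_n'+Y_{n,3})=o(\delta_n)$$

in measure jointly in $(x,x',X_3)$.

For each compact set there is $\gamma>0$ such that, for large $n$ and all distinct $y,y'$ in the set,

$$\Pr\big(|f_n(y+Y_{n,3})-f_n(y'+Y_{n,3})|>\gamma|y-y'|\big)\ge\gamma.$$

Otherwise a limit would give either $f(y+Y_3)=f(y'+Y_3)$ a.s. with $y\ne y'$, or $\partial_uf(y+Y_3)=0$ a.s. with $u\neq0$. Since $Y_3$ is absolutely continuous, $f$ would then be periodic or degenerate. As $y_n$ and $y_n'$ are bounded in measure, Eq. 11 follows.

*Two segments.* We first show that the limit is affine. Let $D_1=D\psi_j(X_1)$, where $j$ is the first index with $Y_1=\psi_j(X_1)$. Define $D_2$ similarly.

Suppose that $g$ is smooth and $g(Y_1+Y_2)=\Omega(X)$ a.s., for some measurable $\Omega$. Then $\Omega$ a.s. has an approximate gradient at $X$, and

$$\operatorname{ap}\nabla\Omega(X)=D_1^{\mathsf T}\nabla g(Y_1+Y_2)=D_2^{\mathsf T}\nabla g(Y_1+Y_2).\tag{12}$$

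To see this, fix a typical value $(x',y')$ of the second pair. Then $\Omega(x+x')=g(\psi_j(x)+y')$ a.e. on the set of $x$ where index $j$ has positive conditional probability. Differentiating at density points of this set gives the first equality. The second follows by symmetry.

Take $g=f$. The gradient of $\Phi$ is $q'(f^*)\nabla f^*$ a.e., and $\nabla f(Y_1+Y_2)\ne0$ a.s. Thus $q'(T)\ne0$ a.s., and for every $u$,

$$(D_1^{-1}u-D_2^{-1}u)\cdot\nabla f^*(X_1+X_2)=0\quad\text{a.s.}$$

Solving at $k$ typical values of one pair shows that the other matrix $D_i$ is a function of $X_i$. By Lemma 2(a), $D_1$ and $D_2$ equal the same constant matrix.

Induction using Eq. 12 now shows that every derivative of $f$ at $Y_1+Y_2$ is a function of $X$. Since $f$ is analytic and has no period, its Taylor series at a point determines that point. So $Y_1+Y_2$ is a function of $X_1+X_2$. By independence, each $Y_i$ is then a function of $X_i$. Lemma 3, applied to a constant sequence, gives $Y_i=AX_i+c_i$. The matrix $A$ is invertible, because $Y_i$ is absolutely continuous.

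Consequently $\varphi_{n,i}(x)\to Ax+c_i$ in measure. Let $v_n$ be the average of $\nabla f_n$ along the line segment from $y'_n$ to $y_n$. Eq. 9 gives $(y_n-y_n')\cdot v_n=o(\delta_n)$, while

$$A^{\mathsf T}v_n\to q'(f^*(z))\,\nabla f^*(z),\qquad z=x+x'+h.$$

Divide by the a.e. nonzero factor $q'(f^*(z))$, and absorb $h$ by translating $B_2$. Lemma 2(b), applied to the maps $A^{-1}D_{h_n}\varphi_{n,i}/\delta_n$, yields Eq. 11.

**Step 4: conclusion.** The sequence $h_n$ was arbitrary, so Eq. 11 holds uniformly over the cube. Apply Lemma 3 to $\varphi_{n,1}/\delta_n$ and $\varphi_{n,2}/\delta_n$. If $J=3$, apply it also to segments 1 and 3. Both applications approximate $\varphi_{n,1}$, so their linear parts agree to $o(\delta_n)$. Hence

$$Y_{n,i}=A_nX_i+c_{n,i}+o_p(\delta_n)\quad\text{for every }i.$$

By tightness we may assume that $A_n\to A$ and $c_n=\sum_ic_{n,i}\to c$. Eq. 10, Eq. 5 and Fatou's lemma give $A\in\mathcal A$. The $f_n$ are uniformly Lipschitz, so Eq. 9 becomes

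$$f_n(A_nx+c_n)=q_n(f^*(x))+o(\delta_n)\quad\text{in measure on }U.$$

Apply Lemma 1 to the mechanisms $f_n(\cdot+c_n)$. It gives $A_n=A+o(\delta_n)$, together with the coefficient bound in the binary case. Finally, $E^*(S)=X+o_p(\delta_n)$ by Eq. 4. Therefore

$$E(S)-AE^*(S)-c_n=o_p(\delta_n),$$

which is the required contradiction. ∎

## 10 Appendix D: library resolution

The proof is a second moment argument, in the spirit of Lueker's (1998) work on random subset sums.

The library law of the segment energy converges weakly, in probability, to a bounded density $\mu$. In case (i), $\mu$ is the density of $m^{-1/2}\sum_l\theta_{l1}$, by the law of large numbers. In case (ii) it is a nondegenerate Gaussian, by Lindeberg's theorem.

Let $\phi$ be the characteristic function of the library law, and let $g$ be that of $\theta_{la}$. Averaging over the energy matrix gives

$$\mathbb E|\phi(\xi)|^2=\big[\varkappa+(1-\varkappa)|g(\xi/\sqrt m)|^2\big]^m.$$

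In case (i), this is at most $\varkappa^m+m|g(\xi/\sqrt m)|^2$. In case (ii), for suitable $c>0$ and $\rho<1$, it is at most $e^{-c|\xi|^2}$ when $|\xi|\le c\sqrt m$, and at most $\varkappa^m+m\rho^{m-1}|g(\xi/\sqrt m)|^2$ otherwise. Note that $g\in L^2$, because the density of $\theta_{la}$ is bounded.

Choose $\Delta'\to0$ with $\varkappa^{m/k}\ll\Delta'\ll\Delta$. Add independent Gaussian noise of scale $\Delta'$ to the energy. The term $\varkappa^m$ contributes $O(\varkappa^m\Delta'^{-k})=o(1)$ to the expected squared $L^2$ norm of the smoothed characteristic function. The remaining terms have asymptotically negligible integrals outside a large ball.

By Plancherel's theorem, the smoothed density converges to $\mu$ in $L^2$, in probability. Both are probability densities, so the convergence also holds in $L^1$. A maximal coupling now gives Eq. 4, since the added noise is $o_p(\Delta)$. ∎

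## 11 Appendix E: finite data

We use the finite-class likelihood argument of Barron and Cover (1991). Let $\mathcal Q$ be the set of conditional laws of $M$ given $S$ on the grid, and let $P^*$ be the true law. Then $\log|\mathcal Q|=O(p\log N)$.

Round $\theta^*$ to the grid, keeping zero weights at zero. For large $p$ the result lies in $\Theta$, and its activities differ from the true ones by $O(N^{-3})$.

Next approximate $\pi^*$ by polynomials on the grid, defining the probability of the last outcome by subtraction. The $C^1$ error is $O(\beta_p+N^{-1})$. Since $\beta_p\to0$ and $G'\ge\kappa$, for large $p$ this approximation is bounded below and has increasing mean. We obtain $\tilde Q\in\mathcal Q$ with

$$\chi^2=\mathbb E\,[P^*/\tilde Q]-1=O(\beta_p^2+N^{-2}).$$

Let $\ell(Q)=\sum_n\log(Q/P^*)(M_n|S_n)$ and $h^2(Q)=1-\mathbb E\sqrt{Q/P^*}$. By Markov's inequality and a union bound, with probability at least $1-2/N$ we have both

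$$\ell(\tilde Q)\ge-N\chi^2-\log N$$

and

$$\tfrac12\ell(Q)\le-Nh^2(Q)+\log(N|\mathcal Q|)\quad\text{for all }Q\in\mathcal Q.$$

The maximizer $\hat Q$ satisfies $\ell(\hat Q)\ge\ell(\tilde Q)$. Hence $h^2(\hat Q)=O(p\log N/N+\beta_p^2)$.

Since $M\in[0,1]$, conditional means differ by at most the total variation distance. This gives $\varepsilon(\hat\theta)^2\le2h^2(\hat Q)$, and Theorem 2 completes the proof. ∎

## References

Atwal, G. S., and Kinney, J. B. (2016). Learning quantitative sequence-function relationships from massively parallel experiments. *J. Stat. Phys.* 162. arXiv:1506.00054.

Ax, J. (1971). On Schanuel's conjectures. *Ann. Math.* 93, 252–268.

Barron, A. R., and Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Trans. Inf. Theory* 37.

Bintu, L., et al. (2005). Transcriptional regulation by the numbers: models. *Curr. Opin. Genet. Dev.* 15.

Blum, M., Luby, M., and Rubinfeld, R. (1993). Self-testing/correcting with applications to numerical problems. *J. Comput. Syst. Sci.* 47.

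Gunawardena, J. (2012). A linear framework for time-scale separation in nonlinear biochemical systems. *PLoS ONE* 7.

Han, A. K. (1987). Non-parametric analysis of a generalized regression model. *J. Econometrics* 35.

Hyers, D. H. (1941). On the stability of the linear functional equation. *PNAS* 27.

Kinney, J. B., and Atwal, G. S. (2014). Parametric inference in the large data limit using maximally informative models. *Neural Comput.* 26. arXiv:1212.3647.

Kinney, J. B., Murugan, A., Callan, C. G., and Cox, E. C. (2010). Using deep sequencing to characterize the biophysical mechanism of a transcriptional regulatory sequence. *PNAS* 107.

Li, X., and Lehner, B. (2020). Biophysical ambiguities prevent accurate genetic prediction. *Nat. Commun.* 11.

Luce, R. D., and Tukey, J. W. (1964). Simultaneous conjoint measurement. *J. Math. Psychol.* 1.

Lueker, G. S. (1998). Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Struct. Algorithms* 12.

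Olson, C. A., Wu, N. C., and Sun, R. (2014). A comprehensive biophysical description of pairwise epistasis throughout an entire protein domain. *Curr. Biol.* 24.

Otwinowski, J. (2018). Biophysical inference of epistasis and the effects of mutations on protein stability and function. *Mol. Biol. Evol.* 35. arXiv:1802.08744.

Tareen, A., et al. (2022). MAVE-NN: learning genotype-phenotype maps from multiplex assays of variant effect. *Genome Biol.* 23.

von Kügelgen, J., et al. (2025). Extrapolation guarantees for perturbation modeling under the additive latent shift assumption. arXiv:2504.18522.
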